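\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\T}{^{\top}}

\title{A short proof of admissibility for generalized Bayes estimators
of a normal mean vector with unknown scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Maruyama and Strawderman
on admissible estimation of a normal mean vector with unknown variance.
The proof applies to every proper prior density on the standardized mean,
combined with the invariant prior on the scale.

\smallskip\noindent
\emph{MSC2020 subject classifications:} Primary 62C15; secondary 62C20.\\
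\emph{Keywords:} admissibility, generalized Bayes estimators, nuisance scale.
\end{abstract}

\section{Introduction}

This paper concerns the admissibility of generalized Bayes estimators of a
normal mean vector when the variance is a nuisance parameter.
For $p,n\geq 1$, we observe independent
\begin{equation}\label{model}
 X\sim N_p(\theta,\eta^{-1}I_p),\qquad S\sim\eta^{-1}\chi^2_n,
\end{equation}
where $\theta\in\mbR^p$ and $\eta>0$ are unknown. The risk of an estimator
$\delta(X,S)$ of $\theta$ is
\begin{equation}\label{risk}
 R(\theta,\eta,\delta)=E_{\theta,\eta}\bigl[\eta\|\delta-\theta\|^2\bigr].
\end{equation}
The priors of interest have the form
\begin{equation}\label{prior}
 \pi(\theta,\eta)=\eta^{-1}\times\eta^{p/2}q(\eta^{1/2}\theta),
\end{equation}
where $q$ is a probability density on $\mbR^p$. They are proper in $\theta$
given $\eta$, and improper in $\eta$.

\citet{MS2021} took $q$ to be the density of $\mu$ in the hierarchy
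\begin{equation}\label{beta}
 \mu\mid\lambda\sim N_p\Bigl(0,\frac{1-\lambda}{\lambda}I_p\Bigr),\qquad
 \lambda\sim\mathrm{Beta}(a+1,b+1).
\end{equation}
Their Theorem 2.1 states that the generalized Bayes estimator is admissible
when $-1<a<n/2$ and $b>-1/2$. Their proof follows \citet{Blyth1951} and
\citet{BH1982}. It multiplies $\pi$ by $\{i/(i+|\log\eta|)\}^2$ and bounds
the integrand of the Bayes risk difference pointwise, through nineteen lemmas.
\citet{MS2023} quote the theorem with $b>-1$ and extend it to certain improper
mixing densities, reusing the hardest estimate of the earlier proof
(its Lemma 2.8). \citet{MKS2023} is a monograph on this line of work.
Our numbering and comparisons refer to the arXiv versions of the two articles;
we have not consulted the journal texts or the monograph.
For a general spherically symmetric proper $q$, \citet{MS2020} had proved
admissibility among equivariant estimators.

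We prove admissibility among all estimators for every probability density $q$
(Theorem \ref{thm.main}). This includes \eqref{beta} for all $a>-1$ and $b>-1$.
The simplification comes from normalizing the joint distribution by a weight
on the \emph{observation} $S$. Such a weight leaves the posterior unchanged,
and the pivots $\eta^{1/2}(X-\theta)$ and $\eta S$ keep their normal and
chi-square distributions. Moving the weight from $S$ to $\eta$ produces a
proper prior, at a cost controlled by moments of the two pivots.
No integral involving $q$ has to be estimated.

The outline of the argument is classical. Approximation by proper priors is
due to \citet{Blyth1951}. Slowly varying weights are combined with the
Cauchy--Schwarz inequality in \citet{Stein1959}, \citet{JS1961},
\citet{Zidek1970} and \citet{Eaton1992}. Bounding the distance to a supposedly
better estimator is a device of \citet{Karlin1958}. The principle that Bayes
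invariant procedures are admissible under moment conditions when the group is
one-dimensional goes back to \citet{Brown1966} and \citet{BF1974}; see also
\citet{Portnoy1971} for scale invariant formal Bayes estimators.
Theorem \ref{thm.main} is an instance of that principle. What we add is a
direct proof, with a moment bound (Lemma \ref{lem.moment}) that holds for
every $q$. The proof uses none of the results just cited.

Section \ref{sec.adm} contains the theorem and its proof, and the Appendix
proves the three short lemmas used there. Section \ref{sec.minimax} records a
consequence for minimax estimators, and Section \ref{sec.cr} compares the
hypotheses with those of the original proof.

\section{Admissibility of generalized Bayes estimators}\label{sec.adm}

Let $f(x,s\mid\theta,\eta)$ be the density of $(X,S)$.
For fixed $x\in\mbR^p$ and $s>0$, the function
$(1+\eta\|x-\theta\|^2)f(x,s\mid\theta,\eta)$ is at most a constant times
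$\eta^{(p+n)/2}e^{-\eta s/2}$, while $\int\pi(\theta,\eta)\rd\theta=1/\eta$.
So the posterior under $\pi$ is proper, and $\eta$ and $\eta\|x-\theta\|^2$,
and hence $\eta\|\theta\|$, have finite posterior means.
We write $E[\,\cdot\mid X,S]$ for the posterior expectation.
The generalized Bayes estimator is
\begin{equation}\label{bayes}
 \delta_\pi(X,S)=\frac{E[\eta\theta\mid X,S]}{E[\eta\mid X,S]}.
\end{equation}

\begin{thm}\label{thm.main}
For every probability density $q$ in \eqref{prior}, the estimator $\delta_\pi$
is admissible in the problem \eqref{model}, \eqref{risk}.
In particular, it is admissible under \eqref{beta} whenever $a>-1$ and $b>-1$.
\end{thm}

For $t>0$ and $i=1,2,\dots$, let
\begin{equation}\label{weight}
 w_i(t)=\exp\Bigl(-\frac{|\log t|}{5i}\Bigr),
 \qquad\text{so that}\qquad
 w_i\geq w_1>0,\qquad \int_0^\infty w_i(t)\frac{\rd t}{t}=10i.
\end{equation}
Let $P_i$ be the measure for $(X,S,\theta,\eta)$ with density
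\begin{equation}\label{Pi}
 \frac{w_i(s)}{10i}\,f(x,s\mid\theta,\eta)\,\pi(\theta,\eta),
\end{equation}
and let $E_i$ denote integration with respect to $P_i$. Put
\[
 Z=\eta^{1/2}(X-\theta),\qquad V=\eta S,\qquad K=\max(V,1/V)^{1/5}.
\]

\begin{lemma}\label{lem.law}
$P_i$ is a probability measure. Under $P_i$ we have $Z\sim N_p(0,I_p)$ and
$V\sim\chi^2_n$, and the conditional distribution of $(\theta,\eta)$ given
$(X,S)$ is the posterior under $\pi$.
\end{lemma}

The ratio $\rho_i=w_i(\eta)/w_i(S)$ moves the weight from $S$ to $\eta$.
Indeed, by \eqref{Pi}, every nonnegative function $F$ of $(X,S,\theta,\eta)$
satisfies
\begin{equation}\label{transfer}
 \iint E_{\theta,\eta}[F]\,w_i(\eta)\pi(\theta,\eta)\rd\theta\rd\eta
 =10i\,E_i[\rho_iF].
\end{equation}
The second lemma measures how close $\rho_i$ is to $1$ in terms of $K$.
The third shows that the loss of $\delta_\pi$ can absorb the factor $K$.

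\begin{lemma}\label{lem.ratio}
$1/K\leq\rho_i\leq K$ and $(1-\rho_i)^2/\rho_i\leq K/i^2$.
\end{lemma}

\begin{lemma}\label{lem.moment}
There is a finite constant $C$, depending only on $p$ and $n$, such that
$E_i\bigl[K\eta\|\delta_\pi-\theta\|^2\bigr]\leq C$ for all $i$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm.main}}

As the loss is convex, it is enough to consider nonrandomized competitors.
Suppose that $R(\theta,\eta,\delta)\leq R(\theta,\eta,\delta_\pi)$ for all
$(\theta,\eta)$, and set
\[
 Y=\eta^{1/2}(\delta_\pi-\theta),\qquad
 D=\eta^{1/2}(\delta-\delta_\pi),\qquad
 J_i=E_i\bigl[\rho_i\|D\|^2\bigr].
\]
By \eqref{transfer} and Lemmas \ref{lem.ratio} and \ref{lem.moment},
\[
 E_i\bigl[\rho_i\|Y+D\|^2\bigr]\leq E_i\bigl[\rho_i\|Y\|^2\bigr]\leq C.
\]
Hence $J_i$ is finite, and expanding the square gives
\begin{equation}\label{expand}
 J_i\leq-2E_i\bigl[\rho_iD\T Y\bigr].
\end{equation}
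The variable $D\T Y$ is $P_i$-integrable, because
$2|D\T Y|\leq\rho_i\|D\|^2+K\|Y\|^2$. By Lemma \ref{lem.law} and \eqref{bayes},
\begin{equation}\label{orth}
 E_i\bigl[D\T Y\bigr]
 =E_i\Bigl[(\delta-\delta_\pi)\T E[\eta(\delta_\pi-\theta)\mid X,S]\Bigr]=0.
\end{equation}
Combine \eqref{expand} and \eqref{orth}, and then apply the Cauchy--Schwarz
inequality and Lemmas \ref{lem.ratio} and \ref{lem.moment}:
\[
 J_i\leq 2E_i\bigl[(1-\rho_i)D\T Y\bigr]
 \leq 2J_i^{1/2}
 \Bigl\{E_i\Bigl[\frac{(1-\rho_i)^2}{\rho_i}\|Y\|^2\Bigr]\Bigr\}^{1/2}
 \leq\frac{2(CJ_i)^{1/2}}{i}.
\]
Thus $J_i\leq 4C/i^2$. Since $w_1\leq w_i$, \eqref{transfer} gives
\[
 \iint E_{\theta,\eta}\bigl[\eta\|\delta-\delta_\pi\|^2\bigr]
 w_1(\eta)\pi(\theta,\eta)\rd\theta\rd\eta
 \leq 10i\,J_i\leq\frac{40C}{i}.
\]
The left side does not depend on $i$, so it is zero.
As $f$ is everywhere positive, $\delta=\delta_\pi$ Lebesgue almost everywhere.
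The two risk functions are therefore identical, and $\delta$ does not dominate
$\delta_\pi$. \qed

\section{Minimaxity of generalized Bayes estimators}\label{sec.minimax}

The freedom to choose $q$ gives admissible minimax estimators in closed form
beyond those arising from \eqref{beta}. For $c>0$ and $\beta\geq0$, let
\[
 \delta_{c,\beta}=\Bigl(1-\frac{c}{(c+1)(\beta+1)+\|X\|^2/S}\Bigr)X.
\]
We use two published facts. First, by \citet{MS2005}
(see also \citealp[Section 4.1]{MS2020}), $\delta_{c,\beta}$ is the generalized
Bayes estimator under \eqref{prior} when $q$ is the mixture of $N_p(0,gI_p)$
with mixing density proportional to
\[
 (g-\beta)^{(p+n)/\{2(c+1)\}-1}(1+g)^{-n/2},\qquad g>\beta.
\]
This function is integrable exactly when $c>p/n$.
Second, by \citet{Baranchik1970}, the estimator $\{1-\phi(T)/T\}X$ with
$T=\|X\|^2/S$ is minimax if $p\geq3$, $\phi$ is nondecreasing and
$0\leq\phi\leq2(p-2)/(n+2)$. For $\delta_{c,\beta}$, the function $\phi$
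increases from $0$ to $c$. Theorem \ref{thm.main} now yields the following.

\begin{corollary}
Let $\beta\geq0$. Then $\delta_{c,\beta}$ is admissible if $c>p/n$, and is both
admissible and minimax if $p/n<c\leq2(p-2)/(n+2)$.
\end{corollary}

The last interval is nonempty when $n\geq3$ and $p>4n/(n-2)$.
Its right endpoint, with $\beta=0$, gives Corollary 3.1 of \citet{MS2021}.

\section{Concluding remarks}\label{sec.cr}

The two extra restrictions in the original theorem come from pointwise
estimates. The condition $a<n/2$ serves there to bound logarithmic moments of
$\eta S$, under a tilted posterior, uniformly in the data.
Lemma \ref{lem.moment} needs only an average over the data, and after averaging,
$\eta S$ is exactly $\chi^2_n$. The condition $b>-1/2$ serves to control
$\nabla_\theta\pi$ near the origin, whereas here the prior is never
differentiated.

The exponent $1/5$ in $w_i$ and $K$ is only a convenient choice.
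Any exponent in $(0,n/4)$ works, so the argument covers all real $n>0$.
Propriety of $q$, on the other hand, is needed for Lemma \ref{lem.law}.
We make no claim about the improper mixtures treated by \citet{MS2023}.

\appendix
\section{Proofs of lemmas in Section \ref{sec.adm}}

\subsection{Proof of Lemma \ref{lem.law}}

For fixed $\eta$, change variables from $(x,s,\theta)$ to
$z=\eta^{1/2}(x-\theta)$, $v=\eta s$ and $\mu=\eta^{1/2}\theta$.
The density \eqref{Pi} becomes
\[
 \varphi_p(z)\,g_n(v)\,q(\mu)\times\frac{w_i(v/\eta)}{10i\,\eta},
\]
where $\varphi_p$ and $g_n$ are the $N_p(0,I_p)$ and $\chi^2_n$ densities.
By \eqref{weight} with $t=v/\eta$, the last factor integrates to $1$ over
$\eta$ for every $v$. So $P_i$ is a probability measure, and $Z$ and $V$ have
the stated distributions. The factor $w_i(s)/(10i)$ in \eqref{Pi} cancels from
the conditional density of $(\theta,\eta)$ given $(x,s)$, which is therefore
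the posterior density. \qed

\subsection{Proof of Lemma \ref{lem.ratio}}

By the triangle inequality,
\[
 |\log\rho_i|=\frac{\bigl||\log S|-|\log\eta|\bigr|}{5i}
 \leq\frac{|\log S+\log\eta|}{5i}=\frac{\log K}{i},
\]
which gives the first claim. The power series of $\cosh$ shows that
$\cosh(u/i)-1\leq(\cosh u-1)/i^2$. Hence
\[
 \frac{(1-\rho_i)^2}{\rho_i}=2\{\cosh(\log\rho_i)-1\}
 \leq\frac{2\{\cosh(\log K)-1\}}{i^2}=\frac{K+1/K-2}{i^2},
\]
and the second claim follows because $K\geq1$. \qed

\subsection{Proof of Lemma \ref{lem.moment}}

By Lemma \ref{lem.law}, posterior expectations are conditional expectations
under $P_i$. Let $A=E[\|Z\|^2\mid X,S]$ and $U=E[V\mid X,S]\in(0,\infty)$.
By \eqref{bayes} and the Cauchy--Schwarz inequality,
\[
 \|\delta_\pi-X\|^2
 =\frac{\|E[\eta(\theta-X)\mid X,S]\|^2}{E[\eta\mid X,S]^2}
 \leq\frac{A}{E[\eta\mid X,S]}=\frac{AS}{U},
\]
and so
\begin{equation}\label{lossbound}
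 \eta\|\delta_\pi-\theta\|^2\leq2\|Z\|^2+2AV/U.
\end{equation}
Considering the cases $K\leq U^{-1/5}$ and $K>U^{-1/5}$ shows that
$K/U\leq U^{-6/5}+K^6$. Put
\[
 W=VK^6=\max(V^{11/5},V^{-1/5}).
\]
Then $K\leq W$, and Jensen's inequality gives
$U^{-1/5}\leq E[V^{-1/5}\mid X,S]\leq E[W\mid X,S]$.
Since $A$ and $U$ are functions of $(X,S)$,
\begin{equation}\label{tilt}
 E_i[KAV/U]\leq E_i[AVU^{-6/5}]+E_i[AW]
 =E_i[AU^{-1/5}]+E_i[AW]\leq2E_i[AW].
\end{equation}
Jensen's inequality also gives $E_i[A^2]\leq E_i[\|Z\|^4]=p(p+2)$.
By \eqref{lossbound}, \eqref{tilt} and the Cauchy--Schwarz inequality,
\[
 E_i\bigl[K\eta\|\delta_\pi-\theta\|^2\bigr]
 \leq2E_i[\|Z\|^2W]+4E_i[AW]
 \leq6\Bigl\{p(p+2)\,E_i\bigl[V^{22/5}+V^{-2/5}\bigr]\Bigr\}^{1/2}.
\]
Under $P_i$ we have $V\sim\chi^2_n$, and $2/5<n/2$.
The right side is therefore a finite constant depending only on $p$ and $n$.
\qed

\end{document}
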